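# Limits of robust generator synchronization under angle-only control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the leader–follower scheme of Ajala, Domínguez-García and Liberzon. A generator serving a rate-limited load is controlled using only its phase angle and time, and a second generator copies this control from corrupted phase measurements. Under integral control, better frequency regulation costs a larger gain from the measurement disturbance to the synchronization error. We prove that nonlinear and time-varying memoryless laws cannot remove this tradeoff. For loads limited only in rate, integral control is within a factor $\sqrt2$ of optimal among laws with the same Lipschitz constant, and exactly optimal in that class when it is not underdamped. It is within a factor $8\sqrt2$ of optimal among all locally Lipschitz laws with the same disturbance gain. In contrast, one filter state improves on all these laws by a factor that grows without bound with the gain. For loads also limited in size, we determine the best regulation error under a Lipschitz constraint up to an absolute constant.

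## I. Introduction

Before a generator is connected to a power system, its speed must be matched to the system frequency, using measurements that may be noisy or spoofed. A natural measure of robustness for this task is the gain, in the sense of input-to-state stability, from the measurement disturbance to the synchronization error. Ajala, Domínguez-García and Liberzon [1], [2], building on the observers of [3], gave a leader–follower design with an explicit gain of this kind.

Their leader uses integral control with gain $k$, and their follower reproduces this control from the measured phase. They observe that raising $k$ helps regulation and harms synchronization. They also point out [1, Remark 1] that the design accommodates any leader control that depends on the angle and not on the angular velocity. This raises the question of how much a better choice of that control could improve their results.

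In the power systems literature, tradeoffs have been quantified within particular controller families, such as leaky integrators [4], and through $\mathcal H_2$ norms of linearized networks [5]. The recent work [6] gives a Bode-type conservation law for recovery after a fault. Optimal worst-case errors for estimating a speed from noisy positions are known from differentiator theory [7], [8], where the signal is not being controlled. None of these results bounds the performance of all nonlinear angle feedbacks under persistent load changes. Nor is near-optimality of the linear law automatic. Nonlinear controllers can outperform linear ones in peak-to-peak problems [9], and time-varying static output feedback can stabilize plants that constant gains cannot [10], [11].

In this paper, we answer the question up to absolute constants. Let $a$ be the damping coefficient, and let the load be limited only by a bound $R$ on its rate. We show that the best worst-case frequency deviation compatible with disturbance gain $\gamma$ is of order
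$$
\max\Big\{\frac{R}{a\gamma},\ \frac{R}{a^{3/2}\gamma^{1/2}}\Big\}.
$$
For integral control, the second term comes from a resonance. Our result says that no memoryless law avoids it by detuning or modulating that resonance.

The proofs rest on Liouville's formula. That position feedback cannot change the contraction rate of phase volume is a classical obstruction to stabilization, and volume comparisons are standard in control under data-rate constraints [12]. We apply such a comparison to the joint reachable set of the rotor and the load. To treat the actual disturbance gain, we weight this set by the influence that a disturbance could have had on the follower.

Section II gives the model. Section III contains the lower bounds, and Section IV evaluates them for the parameters of [1]. Section V treats control with memory, Section VI concludes, and the Appendix proves three lemmas on reachable sets.

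## II. System description

The leader generator of [1] obeys
$$
\dot\theta_1=\omega_1,\qquad \dot\omega_1=u_1-\ell(t)-a\omega_1,
$$
where $a>0$ is denoted there by $D_1^{(0)}$. With $\omega_0$ the nominal frequency and $\bar\ell$ the nominal load, put
$$
x:=\theta_1-\omega_0t,\qquad v:=\omega_1-\omega_0,\qquad q:=\ell-\bar\ell .
$$
A load is *admissible* if $q$ is Lipschitz with $|\dot q|\le R$ and $|q|\le\Delta$, where $R>0$ and $0<\Delta\le\infty$. The regulation bound of [1, Proposition 1] involves only $R$, so it corresponds to $\Delta=\infty$.

An *angle-only law* is a control $u_1=\bar\ell+a\omega_0+F(x,t)$, where $F$ is continuous and, on each compact set of $(x,t)$, Lipschitz in $x$. The closed loop is
$$
\dot x=v,\qquad \dot v=F(x,t)-av-q. \tag{1}
$$
We call the law *$k$-Lipschitz* if $|F(x,t)-F(x',t)|\le k|x-x'|$ everywhere. The integral control of [1] is $F=-kx+\text{const}$.

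*Signal measurements:* The follower has an estimate $\theta_1+d$ of the unwrapped angle, with $d$ measurable. It applies the leader's law to this estimate and corrects its own damping to $a$. The resulting speed error satisfies
$$
\dot e=-ae+F(x+d,t)-F(x,t). \tag{2}
$$

**Remark 1.** In the setting of [1, Section V] with constant damping, the follower knows the load and $e=\omega_2-\omega_1$. In [1, Section III], it measures the bus angle $\theta_3$ and knows only $\bar\ell$. Our $d$ is then the measurement disturbance minus the deviation of $\theta_{13}=\theta_1-\theta_3$ from its nominal value, and
$$
\omega_2-\omega_3=e+e_0+\dot\theta_{13},\qquad \dot e_0=-ae_0+q .
$$
The signals $e_0$ and $\theta_{13}$ are driven by the load alone. Thus $e$ is the part of the synchronization error that the choice of $F$ can affect.

*Performance measures:* Fix any initial state at $t=0$ with $q(0)=0$, and define
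$$
\Omega:=\sup_q\limsup_{t\to\infty}|v(t)|,\qquad
E(\delta):=\sup_{q,\ |d|\le\delta}\limsup_{t\to\infty}|e(t)|,\qquad
\gamma:=\sup_{\delta>0}\frac{E(\delta)}{\delta},
$$
where $q$ ranges over admissible loads. We set $\Omega=\infty$ if some solution escapes in finite time. We call $\Omega$ the *regulation error* and $\gamma$ the *disturbance gain*.

By (2), a $k$-Lipschitz law has $\gamma\le k/a$, with equality for integral control. A bound on $\gamma$ does not bound the Lipschitz constant, since a law may act in short, strong pulses. Throughout, we write
$$
\kappa(k):=\min\{k,\ a\sqrt k\},\qquad k>0 .
$$

## III. Limits of controlled synchronization

We first describe how the reachable set of the leader grows, and then derive the lower bounds. These are trivial when $\Omega=\infty$, so we assume $\Omega<\infty$ in their proofs.

### A. Reachable sets

The first lemma turns steady-state bounds into uniform ones.

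**Lemma 1.** *Suppose that each admissible load produces a signal $\varphi$ with $\limsup_{t\to\infty}\varphi(t)<1$, where $\varphi(t)$ depends only on the load on $[0,t]$. Then there are a time $t_0$ and an admissible load on $[0,t_0]$, with $q(t_0)=0$, all of whose admissible continuations satisfy $\varphi(t)\le1$ for $t\ge t_0$.*

Given $V>\Omega$, we can therefore fix a load history on some interval $[0,t_0]$, ending with $q=0$, after which $|v|\le V$ for every admissible continuation. Let $S(t)$ be the set of states $p=(x,v,q)$ that these continuations reach at time $t$. It is compact, by the Arzelà–Ascoli theorem and continuous dependence on the load. On $S(t)$ we have $|x-x(t_0)|\le V(t-t_0)$ and $|q|\le R(t-t_0)$, so
$$
\operatorname{vol}S(t)=O(t^2). \tag{3}
$$

**Lemma 2.** *For some $t_1>t_0$, the state reached at time $t_1$ by the continuation $q\equiv0$ is an interior point of $S(t_1)$.*

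The *fiber* through $p=(x,v,q)\in S(t)$ consists of the points of $S(t)$ with the same $(x,v)$. Let $H_t(p)$ be its diameter. Given a continuous function $n(x,t)\ge0$, define on $S(t)$ the weight
$$
\rho_t(p):=\max\exp\int_{t_0}^t n(x(s),s)\,ds,
$$
where the maximum is over the continuations that reach $p$ at time $t$. By compactness, the maximum is attained and $\rho_t$ is upper semicontinuous. Put
$$
G(t):=at+\ln\int_{S(t)}\rho_t,\qquad
\langle f\rangle_t:=\frac{\int_{S(t)}f\rho_t}{\int_{S(t)}\rho_t}.
$$
Finally, let $N_{t,T}(p)$ be the integral of $n$ over $[t,t+T]$ along the solution that starts from $p$ with the load held constant.

**Lemma 3.** *On $[t_1,\infty)$ the function $G$ is finite and nondecreasing, and for all $T>0$,*
$$
G(t+T)-G(t)\ge\langle N_{t,T}\rangle_t . \tag{4}
$$
*Moreover, for almost every $t\ge t_1$,*
$$
\dot G(t)\ge
\begin{cases}
2R/\langle H_t\rangle_t, & \Delta=\infty,\\[2pt]
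R/\langle H_t\rangle_t-R/(2\Delta), & \Delta<\infty .
\end{cases} \tag{5}
$$

Informally, for $\Delta=\infty$ the load lengthens each fiber at rate $2R$, while damping contracts volume at the relative rate $a$, whatever $F$ is. Some fibers must therefore have diameter about $2R/a$ or more. Loads that far apart can produce the same rotor state, and a memoryless law responds to them identically.

### B. Regulation analysis

We begin with laws for which the argument of [1] certifies the disturbance gain $k/a$.

**Proposition 1.** *Let $\Delta=\infty$. Every $k$-Lipschitz angle-only law satisfies*
$$
\Omega\ge\frac{R}{\kappa(k)} . \tag{6}
$$
*Integral control with gain $k$ has regulation error*
$$
\Omega_{\rm int}=
\begin{cases}
\dfrac Rk, & k\le a^2/4,\\[8pt]
\dfrac Rk\coth\dfrac{\pi a}{2\sqrt{4k-a^2}}, & k>a^2/4,
\end{cases} \tag{7}
$$
*and $\Omega_{\rm int}\le\sqrt2\,R/\kappa(k)$ for every $k$.*

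Thus integral control is exactly optimal in this class for $k\le a^2/4$. As $k\to\infty$, the ratio of (7) to (6) tends to $4/\pi$. In the same limit, the bound of [1, Proposition 1], with the constants computed there, is asymptotic to $2R/(a\sqrt k)$. Asymptotically, no $k$-Lipschitz law can improve that bound by more than a factor of two.

*Proof:* Let $V>\Omega$ and $0<h<2R/a$, and use the construction above with $n=0$. By (3), $G(t)\le at+O(\ln t)$. If all fibers at all times $t\ge t_1$ had diameter at most $h$, then (5) would give $\dot G\ge2R/h>a$ almost everywhere. This is impossible because $G$ is nondecreasing. Hence, at some time, two reachable states have the same $(x,v)$ and loads more than $h$ apart.

Measure time from that instant. Decrease the lower load and increase the higher one, both at rate $R$. Let $z$ be the angle under the lower load minus the angle under the higher load. Then $z(0)=\dot z(0)=0$, $|\dot z|\le2V$, and
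$$
\ddot z+a\dot z+k|z|\ge h+2Rt . \tag{8}
$$
Integrating over $[0,T]$ and using $|z|\le2Vt$, we get $2V+2aVT+kVT^2\ge RT^2$. Letting $T\to\infty$ gives $V\ge R/k$.

Next, take $T=\pi/(2\sqrt k)$. Let $g$ be the impulse response of $1/(s^2+as+k)$, which is positive on $(0,T]$. By (8), $\ddot z(0)>0$, so $z$ is initially positive. Up to its first positive zero, $z$ is the convolution of $g$ with $\ddot z+a\dot z+kz\ge h$. Hence there is no such zero in $(0,T]$, and $|z|=z$ there.

Multiply (8) by $\psi(t)=\sin(\sqrt k\,t)$ and integrate over $[0,T]$. Integration by parts gives $\int_0^T\psi\,(\ddot z+kz)\,dt=\dot z(T)$, so
$$
2V\Big(1+\frac a{\sqrt k}\Big)\ge\dot z(T)+a\int_0^T\psi\dot z\,dt\ge\frac h{\sqrt k}+\frac{2R}k .
$$
As $h\to2R/a$, the right-hand side tends to $\frac{2R}{a\sqrt k}\big(1+\frac a{\sqrt k}\big)$. Thus $V\ge R/(a\sqrt k)$, and letting $V\downarrow\Omega$ proves (6).

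Under integral control, $\ddot v+a\dot v+kv=-\dot q$, so $\Omega_{\rm int}=R\int_0^\infty|g|$. Also $\int_0^\infty g=1/k$. For $k\le a^2/4$ we have $g\ge0$. Otherwise, the integrals of $g$ between successive zeros form a geometric sequence with ratio $-e^{-2u}$, where $u=\pi a/(2\sqrt{4k-a^2})$. This gives (7).

For $k\ge a^2$, put $\alpha=a/\sqrt k$ and $y=\sqrt{4-\alpha^2}\in[\sqrt3,2)$. Since $\coth u\le1/u+u/3$,
$$
\frac{\kappa(k)\,\Omega_{\rm int}}R=\alpha\coth u\le\Big(\frac2\pi-\frac\pi6\Big)y+\frac{2\pi}{3y}.
$$
The last expression decreases on $[\sqrt3,2]$ and is less than $1.41$ at $\sqrt3$. For $a^2/4<k\le a^2$, the ratio equals $\coth u$, which is largest at $k=a^2$. ∎

### C. Synchronization analysis

We now drop the Lipschitz constraint and compare the errors that a law actually produces.

**Proposition 2.** *For every angle-only law, every $V>\Omega$ and every $\delta>0$,*
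$$
4aE(\delta)+2aV+\frac{4V^2}\delta\ge
\begin{cases}
\dfrac Ra+\dfrac{R\delta}{2V}, & \Delta=\infty,\\[8pt]
\dfrac{2R\Delta}{R+4a\Delta}, & \Delta<\infty .
\end{cases} \tag{9}
$$
*In particular, suppose that $\gamma\le k/a$. If $\Delta=\infty$, then*
$$
\Omega\ge\frac R{8\,\kappa(k)} . \tag{10}
$$
*If $\Delta\ge R/a$ and $k\ge a^2$, then $\Omega\ge R/(25\,a\sqrt k)$.*

For $\Delta=\infty$, a regulation error $\Omega$ therefore requires
$$
\gamma\ge\max\Big\{\frac R{8a\Omega},\ \frac{R^2}{64a^3\Omega^2}\Big\}.
$$
By Proposition 1, no angle-only law regulates more than $8\sqrt2$ times better than integral control with the same disturbance gain.

*Proof:* Assume $E(\delta)<\infty$, fix $E'>E(\delta)$, and define the continuous function
$$
m(x,t):=\max_{|d|\le\delta}F(x+d,t)-\min_{|d|\le\delta}F(x+d,t).
$$
Along a leader trajectory, the smallest maximizer and the smallest minimizer are measurable disturbances. By (2), the difference $w$ of the two errors they produce satisfies
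$$
\dot w=-aw+m(x(t),t),\qquad w(0)=0 .
$$
Hence $w\ge0$ and $\limsup_{t\to\infty}w\le2E(\delta)$.

Apply Lemma 1 to $\varphi=\max\{|v|/V,\ w/(2E')\}$. Every admissible continuation then satisfies $|v|\le V$ and
$$
\int_{t_0}^tm\,ds=w(t)-w(t_0)+a\int_{t_0}^tw\,ds\le2E'\big(1+a(t-t_0)\big).
$$
Choose $n=m/(2E')$. Then $\rho_t\le e^{1+a(t-t_0)}$, and (3) gives
$$
\limsup_{t\to\infty}G(t)/t\le2a . \tag{11}
$$

We next bound the fibers. Let $T=\delta/(2V)$. Let $R_*=R$ if $\Delta=\infty$, and $R_*=0$ otherwise. Given $p\in S(t)$, consider three admissible solutions on $[t,t+T]$. The first starts from $p$ with constant load, and we call its angle $x_p$. The second starts from the lowest load in the fiber of $p$ and has $\dot q=-R_*$. The third starts from the highest load in that fiber and has $\dot q=R_*$.

All three start at the same angle, so the last two stay within $2VT=\delta$ of $x_p$. The second angle minus the third, denoted by $z$, thus satisfies $z(t)=\dot z(t)=0$ and
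$$
\ddot z(s)+a\dot z(s)\ge H_t(p)+2R_*(s-t)-m(x_p(s),s).
$$
Integrating and using $|\dot z|\le2V$, we obtain
$$
2V+2aVT\ge TH_t(p)+R_*T^2-2E'N_{t,T}(p).
$$
Averaging over $p$ and using (4) gives, for $t\ge t_1$,
$$
0<\langle H_t\rangle_t\le B(t):=\frac{2V}T+2aV-R_*T+\frac{2E'}T\big(G(t+T)-G(t)\big).
$$

Let $\bar B(t)$ be the mean of $B$ over $[t_1,t]$. Since $G$ is nondecreasing,
$$
\int_{t_1}^t\big(G(s+T)-G(s)\big)\,ds\le T\big(G(t+T)-G(t_1)\big).
$$
Together with (11), this yields
$$
\limsup_{t\to\infty}\bar B(t)\le\frac{4V^2}\delta+2aV-\frac{R_*\delta}{2V}+4aE'. \tag{12}
$$

On the other hand, for $\Delta=\infty$, (5) and Jensen's inequality give
$$
\frac{G(t)-G(t_1)}{t-t_1}\ge\frac{2R}{\bar B(t)} .
$$
By (11), $\liminf\bar B\ge R/a$. For $\Delta<\infty$, the same argument gives $\liminf\bar B\ge R/\big(2a+R/(2\Delta)\big)$. Comparing with (12) and letting $E'\downarrow E(\delta)$ proves (9).

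Now let $\gamma\le k/a$, so that $4aE(\delta)\le4k\delta$. If $\Delta=\infty$, sending $\delta\to\infty$ in (9) gives $V\ge R/(8k)$. Taking $\delta=V/\sqrt k$ gives
$$
(8\sqrt k+2a)V\ge\frac{R}{a\sqrt k}\Big(\sqrt k+\frac a2\Big),
$$
so $V\ge R/(8a\sqrt k)$. If $R/a\le\Delta<\infty$ and $k\ge a^2$, the same $\delta$ gives $10\sqrt k\,V\ge2R/(5a)$. Letting $V\downarrow\Omega$ completes the proof. ∎

### D. Loads of limited size

When $\Delta$ is small compared with $R/a$, the fibers cannot reach the length used above. For $k$-Lipschitz laws, a different construction covers all parameter values.

**Proposition 3.** *Let $\Delta<\infty$. Every $k$-Lipschitz angle-only law satisfies*
$$
\Omega\ge\frac{R}{2a\big(\sigma+\frac k{\sigma+a}\big)}\qquad\text{for all }\sigma\ge\frac R{2\Delta}. \tag{13}
$$
*Consequently, the infimum $\Omega^*$ of $\Omega$ over these laws satisfies*
$$
\frac15\min\Big\{\frac\Delta a,\frac R{\kappa(k)}\Big\}\le\Omega^*\le\min\Big\{\frac\Delta a,\frac{\sqrt2R}{\kappa(k)}\Big\}. \tag{14}
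$$

The value $\Delta/a$ is the regulation error with no feedback, that is, with $F=0$. Taking $\sigma=R/(2\Delta)$ in (13) shows that a $k$-Lipschitz law improves on it by a factor of at most $1+4k\Delta^2/R^2$.

*Proof:* We construct an admissible load that acts as negative damping. Put $\nu=\sigma+a$ and suppose that (13) fails. Since $R/(2\sigma)\le\Delta$, we can choose $V'>V>\Omega$ and $b\in(a,\nu)$ so that $M:=(\sigma+k/\nu)V'$ satisfies
$$
2bM<R,\qquad \frac{bM}{\nu-b}<\Delta . \tag{15}
$$
Let $(x_1,v_1,0)$ be the interior point of $S(t_1)$ from Lemma 2. For $t\ge t_1$, define
$$
\zeta(x,t):=e^{-\nu(t-t_1)}v_1+\int_{t_1}^te^{-\nu(t-s)}F(x,s)\,ds .
$$
This function is $(k/\nu)$-Lipschitz in $x$, and $\partial_t\zeta=F-\nu\zeta$. Consider the load
$$
q=-by,\qquad y:=v-\zeta(x,t).
$$
For all initial points $(x,v)$ in a small disc about $(x_1,v_1)$, we have $(x,v,-by)\in S(t_1)$ and $|y|\le M/(\nu-b)$.

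Along the resulting solutions, $\frac d{dt}\zeta(x(t),t)=F-\nu\zeta+j$ almost everywhere, with $|j|\le(k/\nu)|v|$. Therefore
$$
\dot y=-(\nu-b)y+\sigma v-j .
$$
As long as $|v|\le V'$, we have $|\sigma v-j|\le M$, and hence $|y|\le M/(\nu-b)$ and $|\dot y|\le2M$. By (15) the load is admissible during this time, which forces $|v|\le V<V'$. So the solutions exist and satisfy $|v|\le V$ for all $t\ge t_1$, and the image of the disc has area $O(t)$.

However, these solutions follow the planar system
$$
\dot x=v,\qquad \dot v=F(x,t)-b\zeta(x,t)+(b-a)v .
$$
By Liouville's formula (see the Appendix), its flow multiplies areas by $e^{(b-a)(t-t_1)}$. This contradiction proves (13).

The choices $\sigma=R/(2\Delta)$ and $\sigma=R/(2\Delta)+\sqrt k$ give
$$
\frac1\Omega\le\frac a\Delta+\frac{\min\{2k,\ 4a\sqrt k\}}R\le5\max\Big\{\frac a\Delta,\frac{\kappa(k)}R\Big\},
$$
which is the lower bound in (14). For the upper bound, use either $F=0$ or integral control, and apply Proposition 1. ∎

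## IV. Numerical results

We evaluate the formulas for the values $a=0.0531$ and $R=0.01$ used in [1]. The synchronization experiments there take $\Delta=0.01$ and $k=0.01$, and gains below $0.4$ are reported to be acceptable. The regulation errors in the table are in rad/s.

| $k$ | Lower bound (6), $\Delta=\infty$ | Integral control (7), $\Delta=\infty$ | Lower bound (13), $\Delta=0.01$ | No feedback, $\Delta=0.01$ |
|---|---|---|---|---|
| 0.01 | 1.88 | 2.45 | 0.181 | 0.188 |
| 0.1 | 0.595 | 0.760 | 0.138 | 0.188 |
| 0.4 | 0.297 | 0.379 | 0.077 | 0.188 |

For $\Delta=\infty$ and these gains, no $k$-Lipschitz law lowers the regulation error of integral control by more than 24%. For $\Delta=k=0.01$, no such law lowers it by more than 4% relative to having no feedback at all.

## V. Control with memory

We now show that the square-root term in the tradeoff is due to the absence of memory. Replace $F$ by the output of a stable filter $-K(s)$, driven by $x$ in the leader and by $x+d$ in the follower. The follower still needs no measurement of the leader's speed.

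**Proposition 4.** *Let $\Delta=\infty$. For every $k\ge a^2/2$, there is a proper stable first-order filter for which $\Omega=R/k$ and $\gamma=k/a$.*

By (10), for $k\ge a^2$ every angle-only law with the same disturbance gain has a regulation error at least $\sqrt k/(8a)$ times as large. This ratio is unbounded.

*Proof:* Choose $\mu\ge a$ with $\mu^3/(3\mu-a)=k$, and put
$$
r=3\mu-a,\qquad k_1=3\mu(\mu-a)+a^2,\qquad K(s)=\frac{k_1s+\mu^3}{s+r}.
$$
The characteristic polynomial of the leader is $s(s+a)(s+r)+k_1s+\mu^3=(s+\mu)^3$. The transfer functions from $-\dot q$ to $v$ and from $-d$ to $e$ are, respectively,
$$
\frac1{(s+\mu)^2}+\frac{2\mu-a}{(s+\mu)^3},
\qquad
\frac{k_1}{s+r}+\frac{(\mu-a)^3}{(s+r)(s+a)} .
$$
Both have nonnegative impulse responses. Their peak-to-peak gains thus equal their values at $s=0$, which are $1/k$ and $k/a$. ∎

## VI. Concluding Remarks

For loads limited only in rate, the tradeoff observed in [1] holds, up to absolute constants, for every angle-only law that the follower copies. An improvement in order requires a change of structure, and one filter state suffices. Propositions 1 and 3 concern the leader alone and hold for any follower, whereas Proposition 2 uses the copying structure (2). We have not determined the best constant in (6) for $k>a^2/4$. For $\Delta$ much smaller than $R/a$, our matching bounds require the Lipschitz constraint.

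## Appendix

We use Liouville's formula in the following form: the Jacobian of a flow is the exponential of the integral of the divergence along the solution. In our vector fields, the only nonsmooth terms are functions of $(x,t)$ in the equation for $\dot v$. Mollifying them in $x$ leaves the divergence unchanged, and the flows converge locally uniformly. The change-of-variables formula therefore holds for these fields too.

*Proof of Lemma 1:* Suppose the claim is false. Any admissible history can be extended, by at least one time unit, to a history ending with $q=0$. It can then be extended further to a time at which $\varphi>1$. Repeating this indefinitely produces an admissible load with $\limsup\varphi\ge1$, a contradiction. ∎

*Proof of Lemma 2:* For $\xi\in\mathbb R^3$, let $r_\xi$ be the unique polynomial of degree at most two with
$$
\int_0^1\Big(-\tfrac12(1-s)^2,\ -(1-s),\ 1\Big)\,r_\xi(s)\,ds=\xi .
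$$
For $\xi$ in a small closed ball about $0$, we have $|r_\xi|\le R$ on $[0,1]$. For small $\tau>0$, the load with $\dot q=r_\xi((t-t_0)/\tau)$ is then admissible on $[t_0,t_0+\tau]$.

Let $z$ be the resulting angle minus the angle under $q\equiv0$. Then $\ddot z=-q+O(|z|+|\dot z|)$ and $|q|\le R\tau$. Gronwall's inequality gives $|z|+|\dot z|=O(\tau^2)$, so $\ddot z=-q+O(\tau^2)$. At time $t_0+\tau$ we obtain
$$
\big(z/\tau^3,\ \dot z/\tau^2,\ q/\tau\big)=\xi+O(\tau),
$$
uniformly on the ball. The left-hand side is continuous in $\xi$. For small $\tau$, Brouwer's fixed point theorem shows that its range contains a neighborhood of $0$. Take $t_1=t_0+\tau$. ∎

*Proof of Lemma 3:* Suppose that $S(t)$ has positive volume, and that a smooth feedback $\dot q=c(x,v,q)$ generates admissible loads on $[t,t+\tau]$ from all points of $S(t)$. Together with (1), it defines a flow $\Phi$ with divergence $-a+\partial_qc$. This flow maps $S(t)$ injectively into $S(t+\tau)$, and $\rho_{t+\tau}(\Phi p)\ge\rho_t(p)\exp\int_t^{t+\tau}n\,ds$. Liouville's formula and Jensen's inequality give
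$$
G(t+\tau)-G(t)\ge\Big\langle\int_t^{t+\tau}(n+\partial_qc)\,ds\Big\rangle_t, \tag{16}
$$
with the integral taken along the solution from $p$. By Lemma 2, $G(t_1)$ is finite. Taking $c=0$ in (16) proves finiteness, monotonicity and (4).

To prove (5), fix $t\ge t_1$ and $\varepsilon>0$. On the compact projection of $S(t)$ to the $(x,v)$-plane, let $q^+$ and $q^-$ be the highest and lowest loads in each fiber. The functions $q^+$ and $-q^-$ are bounded and upper semicontinuous, so they are decreasing limits of continuous functions. By dominated convergence and the Weierstrass theorem, there are polynomials $l^\pm(x,v)$ with $l^-<q^-$ and $q^+<l^+$ on the projection, and with
$$
\langle l^+-l^-\rangle_t\le\langle H_t\rangle_t+\varepsilon .
$$
Here $\langle H_t\rangle_t>0$ because $S(t)$ has positive volume. Define
$$
c_0:=R\,\frac{2q-l^+-l^-}{l^+-l^-}.
$$
On a neighborhood of $S(t)$, this function is smooth and $|c_0|<R$. By Jensen's inequality,
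$$
\langle\partial_qc_0\rangle_t=\Big\langle\frac{2R}{l^+-l^-}\Big\rangle_t\ge\frac{2R}{\langle H_t\rangle_t+\varepsilon}.
$$

If $\Delta=\infty$, take $c=c_0$. Otherwise take $c=c_0/2-Rq/(2\Delta)$. On the same neighborhood, the latter satisfies $|c|<R$ for $|q|\le\Delta$ and points inward at $q=\pm\Delta$. In either case, compactness of $S(t)$ makes the feedback admissible for all sufficiently small $\tau$.

Divide (16) by $\tau$, discard $n\ge0$, and let $\tau\downarrow0$ and then $\varepsilon\downarrow0$. This gives (5) wherever $G$ is differentiable, which is almost everywhere by monotonicity. ∎
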